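# How many time-varying parameters does a score-driven filter need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mis-specified score-driven filter often updates one parameter while the data generating process moves many. We ask how many components the recursion needs in order to track a scalar Kullback-Leibler optimal path almost as well as the optimal filter for the entire state. Accuracy is measured by the in-fill asymptotic error variance at a given state, and filters may be tuned to that state and to the data generating process. Under regularity conditions, the worst case over all state dimensions is governed by a canonical correlation between the true score and the state innovation. If this correlation is at most $\bar\rho<1$, the worst-case excess variance with $r$ components, as a fraction of the best one-component variance, is $\exp(-\sqrt{2\pi r\arccos\bar\rho})$ up to a factor $O(r^2)$. For $\bar\rho=0$ its exact order is $\exp(-\pi\sqrt r)$. If the correlation may approach one, no fixed number of components guarantees a fixed fractional improvement. The upper bounds are achieved by adding exponentially weighted averages to the usual score-driven recursion.

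**Keywords:** score-driven models, under-parameterization, component models, leverage, in-fill asymptotics, rational approximation.

## 1 Introduction

Users of the score-driven models of Creal et al. (2013) and Harvey (2013) typically let one or two parameters vary over time. Many more features of the true conditional distribution may be moving. Beutner, Lin and Lucas (2023), henceforth BLL, show that this need not harm consistency: under in-fill asymptotics the filter still recovers the Kullback-Leibler (KL) optimal parameter path.

Efficiency is another matter. When the data generating process (DGP) has more time-varying parameters than the model, the optimal filter of BLL takes the omitted, unobserved parameters as inputs. One can avoid this by filtering the whole state as in Nelson (1996), but the recursion is then as large as the DGP. Applied work takes a middle road and adds a few components with different persistence, as in Engle and Lee (1999). We ask how far this road leads. Must the number of components grow with the number of omitted parameters?

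We give three results for a scalar target. First, we reduce the choice among all admissible non-linear filters with $r$ components to a deterministic approximation problem, up to one extra component. The extra component is the model score, which keeps the filter centered at the KL-optimal path even if the other components are badly tuned.

Second, we solve the worst case of this problem over all state dimensions. The answer depends on a leverage index $\rho$, which measures the correlation between the true score and the state innovation. Suppose that $\rho\le\bar\rho<1$ and that the excess variance must be at most $\epsilon$ times the best one-component variance. The necessary and sufficient number of components is then

$$
(1+o(1))\,\frac{\log^2(1/\epsilon)}{2\pi\arccos\bar\rho},\qquad \epsilon\downarrow0 .
$$

Neither the dimension nor the conditioning of the DGP enters. Without a bound on $\rho$, no finite number suffices for any $\epsilon<1$.

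Third, for symmetric leverage we express the value of the approximation problem through the $r$ decay rates alone. For $\rho=0$ this gives explicit bounds on relative efficiency.

Recent work on mis-specified score-driven filters studies error bounds (Donker van Heel et al., 2026) and the choice of scoring rule and gain (Livieri and Palmari, 2026) for a filter of given dimension. For linear systems, Bernstein and Hyland (1985) derive necessary conditions for an optimal filter of fixed order, while Aalto (2014) and Majda and Tong (2018) bound the errors of particular reduced filters. Hazan et al. (2017) predict symmetric linear systems with a number of features that is free of the hidden dimension. Grubišić and Kressner (2014) obtain root-exponential eigenvalue decay for Lyapunov equations whose generator is assumed to be sectorial. Our generator is instead determined by a Riccati equation and can be far from normal. We derive its sector from $\rho$ and prove a matching lower bound against every admissible filter. To our knowledge, the resulting law and its breakdown are new.

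Several tools are classical. The reduction uses the duality of Kalman and Bucy (1961). Root-exponential rates and the logarithmic averaging in our lower bound go back to Newman (1964). We use a lemma of Ganelius (1976) and the tapered placement of poles discussed by Trefethen et al. (2021). Lemma B.1 is a form of the skeleton approximation of the resolvent; see Massei and Robol (2021). The symmetric case is closely related to rational approximation of the square root by optimal grids (Ingerman et al., 2000).

As in the optimality theory of Nelson and Foster (1994) and BLL, our criterion is the stationary variance of the limiting error process at a given state. The coefficients of a filter may depend on that state and on the DGP, and we do not study their estimation. Once chosen, the filter uses only the data.

Section 2 presents an example and Section 3 the set-up. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendix.

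We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, $\hat x$ for the Laplace transform, and $\mathbf e_i$ for unit vectors. A matrix is *stable* if its eigenvalues have positive real parts. Constants $C$ depend at most on $\bar\rho$, unless stated otherwise.

## 2 A motivating example

Default counts $y_1,\dots,y_k$ in $k$ sectors are observed at intervals of length $h$. Given the intensities $\psi_1,\dots,\psi_k$, they are independent Poisson variables. In each period $\psi_i$ receives an independent shock of variance $h\lambda_i^2\psi_i$. A statistician treats the sectors as identical, with intensity $\theta/k$ each. The KL-optimal parameter is the total intensity $\theta^\star=\sum_i\psi_i$, and the scaled score gives the update

$$
\Delta\theta=h^{1/2}\alpha\Big(\sum_i y_i-\theta\Big).
$$

With the best $\alpha$, the asymptotic error variance is $(\sum_i\psi_i)^{1/2}(\sum_i\lambda_i^2\psi_i)^{1/2}$. Filtering each sector optimally and adding the results gives $\sum_i\lambda_i\psi_i$. For $\psi=(100,1)$ and $\lambda=(1,100)$ these are $1010$ and $200$. The loss is fivefold, although the model for the total count is correct. A single decay rate cannot suit both calm and volatile sectors.

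Now take $r$ averages with decay rates $a_1,\dots,a_r$:

$$
\Delta w_j=h^{1/2}a_j\Big(\sum_i d_{ij}y_i-w_j\Big),\qquad \theta=\sum_{j=1}^r w_j,\qquad \sum_{j=1}^r d_{ij}=1. \tag{2.1}
$$

Suppose that all $\lambda_i$ lie in $[1,100]$. Section 4.3 shows that four averages bring the variance within $1.2\%$ of $\sum_i\lambda_i\psi_i$, for any number of sectors and at all values of $\psi$ simultaneously. The general theory needs neither a bounded range of volatilities nor independence.

## 3 General set-up

We follow BLL, with the observations rescaled so that their law is free of $h$. The observation $y_{t+1}$ has conditional density $q(\cdot\,;\psi_t)$, where $\psi_t\in\mathbb R^k$ and

$$
\Delta\psi_{t+1}=h\,\mu(\psi_t)+h^{1/2}B(\psi_t)\eta_{t+1}.
$$

The conditional law of $(y_{t+1},\eta_{t+1})$ depends only on $\psi_t$, and $\eta_{t+1}$ has mean zero and identity covariance. The model $p(\cdot\,;\theta)$ has a scalar parameter, score $s(y,\theta)$, and unique KL-optimal value $\theta^\star=\iota(\psi)$.

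Fix a state $\psi_0$. Write $\mathbb E$ for the expectation at $\psi_0$, put $B=B(\psi_0)$, and define

$$
S=\nabla_\psi\log q(y;\psi_0),\quad P=\mathbb E[B\eta\mid y],\quad D=\operatorname{Cov}(B\eta-P),\quad \ell=\nabla\iota(\psi_0).
$$

A filter with $r$ components is a recursion

$$
\Delta\xi_{t+1}=h^{1/2}g(y_{t+1},\xi_t),\qquad \xi_t\in\mathbb R^r,
$$

whose first coordinate estimates $\theta^\star$. Filters such as (2.1) take this form after a linear change of coordinates. We omit terms of order $h$, which do not affect the limit. We call $g$ *admissible* if there is a map $\xi^\star(\psi)$, differentiable at $\psi_0$ with Jacobian $J$, such that the following conditions hold with $g_0=g(y,\xi^\star(\psi_0))$.

**Assumptions on the filter:**

- **AF.1** Centering: near $\psi_0$, $\xi_1^\star=\iota$ and $\mathbb E_\psi g(y,\xi^\star(\psi))=0$.
- **AF.2** Smoothness: $\mathbb E\|g_0\|^2<\infty$, and $(\psi,\xi)\mapsto\mathbb E_\psi g(y,\xi)$ is differentiable at $(\psi_0,\xi^\star(\psi_0))$ with $\psi$-derivative $\mathbb E[g_0S^\top]$. Its $\xi$-derivative is denoted by $-A$.
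- **AF.3** Mean reversion: $A$ is stable.

The *asymptotic variance* of an admissible filter is the entry $V_{11}$ of

$$
V=\int_0^\infty e^{-\tau A}\,\Sigma\, e^{-\tau A^\top}d\tau,\qquad \Sigma=\operatorname{Cov}(\zeta),\qquad \zeta=g_0-JB\eta. \tag{3.1}
$$

Its meaning comes from Theorem 2 of BLL. Assume their moment and smoothness conditions AD.1–AD.2, and condition on the state $\psi_0$ and the scaled error at time $T$. Then $h^{-1/4}(\xi-\xi^\star)$ at times $T+\tau h^{1/2}$ converges to an Ornstein-Uhlenbeck process with drift matrix $-A$ and stationary covariance $V$. Their proof uses the target map only through its smoothness and the centering condition. All our results are statements about (3.1).

**Assumptions on the DGP and the model:**

- **DG.1** $S$ has mean zero and a finite, non-singular covariance matrix. For each coordinate $f$ of $S$ or $P$, regarded as a fixed function of $y$, the map $\psi\mapsto\mathbb E_\psi f$ is differentiable at $\psi_0$ with gradient $\mathbb E[fS]$.
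- **DG.2** $D$ is positive definite.
- **DG.3** $\ell\ne0$, and $g=s$ is admissible. We write $H>0$ for its mean-reversion coefficient.

DG.2 says that no linear combination of the state shocks is revealed exactly by one observation. After a linear change of $\psi$, which leaves $V$ unchanged, we may assume $\mathbb E[SS^\top]=I$. Define

$$
\Gamma=\mathbb E[B\eta S^\top],\qquad \Omega=\Gamma\Gamma^\top+D,\qquad \rho=\max_{v\ne0}\frac{\|\Gamma^\top v\|}{(v^\top\Omega v)^{1/2}}\in[0,1).
$$

Let $R=P-\Gamma S$ be the part of the leverage effect that is uncorrelated with the score. The *leverage index* $\rho$ is the largest canonical correlation between $S$ and $B\eta-R$. It vanishes whenever $S$ and $\eta$ are uncorrelated.

Finally, let $v_r$ be the infimum of $V_{11}$ over admissible filters with at most $r$ components, and let $v_\infty=\inf_r v_r$. In particular, $v_1$ is at most the variance of the best-tuned score-driven filter.

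## 4 Asymptotic theory

### 4.1 The best filter of a given dimension

Since $D$ is positive definite, the Riccati equation

$$
\Gamma W+W\Gamma^\top+W^2=D \tag{4.1}
$$

has a unique positive definite solution (Lancaster and Rodman, 1995). This is Eq. (4.30) of BLL with the whole state as the target. Thus $\ell^\top W\ell$ is the variance obtained by filtering all of $\psi$ optimally and then applying $\iota$. Put $M=\Gamma^\top+W$.

Let $\mathcal X_r$ consist of the functions $x(\tau)=J^\top e^{-\tau A^\top}c$ with values in $\mathbb R^k$, where $A,J,c$ are real and $A$ is stable of order at most $r$. It contains all sums of $r$ decaying exponentials with vector coefficients. Define

$$
\mathcal E_r=\inf\big\{\|x'+Mx\|_2^2:\ x\in\mathcal X_r,\ x(0)=\ell\big\}.
$$

**Theorem 1 (Reduction).** *Under DG.1–DG.3, $v_\infty=\ell^\top W\ell$ and*

$$
v_{r+1}\le v_\infty+\mathcal E_r\le v_r,\qquad r\ge1 .
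$$

*Moreover, $\mathcal E_r=0$ if and only if $\operatorname{span}\{\ell,M\ell,M^2\ell,\dots\}$ has dimension at most $r$.*

For generic $M$ and $\ell$, therefore, no filter with fewer than $k$ components is fully efficient.

The upper bound is constructive. Given $x\in\mathcal X_r$ with $x(0)=\ell$, change basis so that $c=\mathbf e_1$, and put $f=JS+A^{-1}JR$. The filter is

$$
\Delta w=h^{1/2}A\big(f(y)-w\big),\qquad \Delta\theta=\mathbf e_1^\top\Delta w+h^{1/2}\alpha\,s(y,\theta), \tag{4.2}
$$

with a small $\alpha>0$. This is a score-driven recursion with one added regressor. It satisfies the centering and mean-reversion conditions at every state of every DGP for which the model score does and $f$ is integrable. Wrong tuning therefore does not change its target.

We use $v_\infty$ as the benchmark because the variance in Theorem 3 of BLL presumes knowledge of the omitted parameters. For $P=0$ that variance is $(\ell^\top D\ell)^{1/2}/\|d\|$, where $d=\partial\psi/\partial\theta^\star$ with the omitted parameters held fixed. The only constraint on $d$ is $\ell^\top d=1$. For $k\ge2$, the choice of omitted parameters can thus make that variance arbitrarily small.

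### 4.2 A dimension-free law

Define the worst-case excess variance

$$
\Delta_r(\bar\rho)=\sup\frac{v_r-v_\infty}{v_1}\in[0,1],
$$

where the supremum runs over all dimensions $k$ and all DGPs, models and states that satisfy DG.1–DG.3 with $\rho\le\bar\rho$.

**Theorem 2 (Number of Components).**

*(a) For each $\bar\rho\in[0,1)$ there is a constant $C$ such that, for all $r\ge1$,*

$$
2\sqrt{1-\bar\rho^2}\;e^{-\sqrt{2\pi r\arccos\bar\rho}}\ \le\ \Delta_r(\bar\rho)\ \le\ C\,r^2\,e^{-\sqrt{2\pi r\arccos\bar\rho}} .
$$

*(b) There is an absolute constant $C$ such that $2e^{-\pi\sqrt r}\le\Delta_r(0)\le Ce^{-\pi\sqrt r}$ for all $r\ge1$.*

*(c) For every $r\ge1$, $\lim_{\bar\rho\uparrow1}\Delta_r(\bar\rho)=1$.*

**Corollary 1.** *For fixed $\bar\rho<1$, the smallest $r$ with $\Delta_r(\bar\rho)\le\epsilon$ is $(1+o(1))\log^2(1/\epsilon)/(2\pi\arccos\bar\rho)$ as $\epsilon\downarrow0$.*

The angle has a simple origin. The ideal choice $x(\tau)=e^{-\tau M}\ell$ is a superposition of damped oscillations, and (4.1) confines the eigenvalues of $M$ to the sector $|\arg z|\le\arcsin\rho$. What matters for approximation is the angle $\arccos\rho$ left between this sector and the imaginary axis.

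Part (c) describes what can happen when that angle closes. For every $r$ there are DGPs in which the full filter removes almost all of the variance $v_1$, while the best filter with $r$ components removes almost none.

In our construction for $\bar\rho>0$ all decay rates are real. They depend only on $r$, $\bar\rho$ and the single time scale $(\ell^\top\Omega\ell)^{1/2}/\|\ell\|$. The rest of the DGP enters the averages only through the news impact curves $f$.

### 4.3 Symmetric leverage

For decay rates $a_1,\dots,a_n$ define the Blaschke product

$$
b(z)=\prod_{j=1}^n\frac{z-a_j}{z+a_j}. \tag{4.3}
$$

**Theorem 3 (Exact Excess Variance).** *Let DG.1–DG.3 hold and let $\Gamma$ be symmetric. Let $\lambda_i$ be the eigenvalues of $\Omega^{1/2}$, and $\ell_i$ the coordinates of $\ell$ in an orthonormal eigenbasis. Then*

$$
\mathcal E_r=\inf_{a_1,\dots,a_r>0}\ \sum_{i=1}^k 2\lambda_i\ell_i^2\,\frac{b(\lambda_i)^2}{1-b(\lambda_i)^2}.
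$$

On a positive interval with endpoint ratio $\kappa>1$, Zolotarev's extremal function has $r$ distinct positive zeros and satisfies $b^2\le Z_r:=4\exp(-\pi^2r/\log(4\kappa))$; see Beckermann and Townsend (2017, Section 3). If $\Gamma=0$, then $v_\infty=\sum_i\lambda_i\ell_i^2$, and Theorems 1 and 3 give the following bound.

**Corollary 2.** *If DG.1–DG.3 hold, $\Gamma=0$, $\max_i\lambda_i\le\kappa\min_i\lambda_i$ and $Z_r<1$, then $v_{r+1}/v_\infty\le(1+Z_r)/(1-Z_r)$.*

Without a bound on $\kappa$, the ratio $v_r/v_\infty$ is unbounded. To see this, take $r+1$ eigenvalues $\lambda_i=K^i$ and $\ell_i^2=1/\lambda_i$. Some $\lambda_i$ differs from every $a_j$ by a factor of at least $\sqrt K$, so its term in Theorem 3 diverges as $K\to\infty$. This is why Theorem 2 divides by $v_1$.

**Motivating example (continued).** Here $\Gamma=0$, $M=\operatorname{diag}(\lambda_i)$ and $\ell_i^2=\psi_i$. In (2.1) take $d_{ij}=c_j(\lambda_i)/(1-b(\lambda_i)^2)$, with $c_j$ from Lemma B.1. These weights do not involve $\psi$. The filter is centered at every state, so it needs no extra component. By (A.1), (A.2) and Lemma B.1, its variance is

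$$
\sum_i\lambda_i\psi_i\,\frac{1+b(\lambda_i)^2}{1-b(\lambda_i)^2}.
$$

For $\kappa=100$ we have $Z_4<0.0056$, which gives the $1.2\%$ of Section 2. ■

## 5 Illustrative examples

### 5.1 Volatility and tail shape with leverage

Let $y$ be a vector of returns with $q(-y;\psi)=q(y;\psi)$. The state may contain any number of volatilities, correlations and tail indices. Suppose that the leverage effect is odd, $P(-y)=-P(y)$, as it is when the conditional mean of the state shock is linear in returns.

The score is even, so $\Gamma=\mathbb E[PS^\top]=0$. Under DG.1–DG.3 the rate $e^{-\pi\sqrt r}$ therefore applies, however strong the leverage effect is. Such leverage changes the news impact curves in (4.2) through $R$, but it does not slow the rate.

### 5.2 Time-varying means with feedback

Let $\varepsilon,\varepsilon'$ be independent $N(0,I_k)$ vectors, and let

$$
y=\psi+\varepsilon,\qquad B\eta=\Gamma\varepsilon+D^{1/2}\varepsilon',\qquad p(\cdot\,;\theta)=N\big(\theta\ell/\|\ell\|^2,\,I_k\big). \tag{5.1}
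$$

A surprise in one series now shifts the future means of others. We have $S=\varepsilon$, $R=0$ and $\iota(\psi)=\ell^\top\psi$. Hence every triple $(\Gamma,D,\ell)$ with $D$ positive definite and $\ell\ne0$ arises under DG.1–DG.3.

The filters $g=A(Jy-\xi)$, with $A$ stable and $J^\top\mathbf e_1=\ell$, are admissible and give equality in (A.1). Thus $v_r=v_\infty+\mathcal E_r$ in this family, and $v_1$ is attained by the score-driven filter. All lower bounds in Theorem 2 come from (5.1). The theorem therefore remains true if $v_1$ is replaced by the variance of the best-tuned score-driven filter.

## 6 Conclusions

Full efficiency for a scalar KL-optimal path generically requires a filter as large as the true state. Reducing the excess variance to a fraction $\epsilon$ of the one-component variance requires only of order $\log^2(1/\epsilon)$ components, provided that the leverage index stays away from one. We found the leading constant and showed that the proviso cannot be dropped.

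Our bounds concern filters tuned at a given state. We have not determined the polynomial factor in Theorem 2(a) for $\bar\rho>0$, nor the cost of requiring one tuning for all states in a general non-linear DGP.

## References

Aalto, A. (2014). Spatial discretization error in Kalman filtering for discrete-time infinite dimensional systems. arXiv:1406.7160.

Beckermann, B. and A. Townsend (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications 38*, 1227–1248.

Bernstein, D. S. and D. C. Hyland (1985). The optimal projection equations for reduced-order state estimation. *IEEE Transactions on Automatic Control 30*, 583–585.

Beutner, E., Y. Lin, and A. Lucas (2023). Consistency, distributional convergence, and optimality of score-driven filters. Tinbergen Institute Discussion Paper 23-051/III.

Creal, D., S. J. Koopman, and A. Lucas (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics 28*, 777–795.

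Donker van Heel, S., R.-J. Lange, B. van Os, and D. van Dijk (2026). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021.

Engle, R. F. and G. Lee (1999). A long-run and short-run component model of stock return volatility. In *Cointegration, Causality, and Forecasting*. Oxford University Press.

Ganelius, T. (1976). Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae A I 2*, 129–145.

Grubišić, L. and D. Kressner (2014). On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems & Control Letters 73*, 42–47.

Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Hazan, E., K. Singh, and C. Zhang (2017). Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems 30*.

Ingerman, D., V. Druskin, and L. Knizhnerman (2000). Optimal finite difference grids and rational approximations of the square root I. *Communications on Pure and Applied Mathematics 53*, 1039–1066.

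Kalman, R. E. and R. S. Bucy (1961). New results in linear filtering and prediction theory. *Journal of Basic Engineering 83*, 95–108.

Lancaster, P. and L. Rodman (1995). *Algebraic Riccati Equations*. Oxford University Press.

Livieri, G. and G. Palmari (2026). Proper-score observation-driven filters: Local precision and stationary tracking risk. arXiv:2608.02828.

Majda, A. J. and X. T. Tong (2018). Rigorous accuracy and robustness analysis for two-scale reduced random Kalman filters in high dimensions. *Communications in Mathematical Sciences 16*, 1095–1132.

Massei, S. and L. Robol (2021). Rational Krylov for Stieltjes matrix functions: Convergence and pole selection. *BIT Numerical Mathematics 61*, 237–273.

Nelson, D. B. (1996). Asymptotic filtering theory for multivariate ARCH models. *Journal of Econometrics 71*, 1–47.

Nelson, D. B. and D. P. Foster (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica 62*, 1–41.

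Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal 11*, 11–14.

Tanaka, K., T. Okayama, and M. Sugihara (2016). An optimal approximation formula for functions with singularities. arXiv:1610.06844.

Trefethen, L. N., Y. Nakatsukasa, and J. A. C. Weideman (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik 147*, 227–254.

# Appendix

## A Reduction

**Lemma A.1.** *Let $\rho\le\bar\rho<1$, $\arcsin\bar\rho<\gamma\le\pi/2$ and $\Lambda=2/(\sin\gamma-\bar\rho)$. Then $M$ is stable, and for $z\neq0$ with $|\arg z|\ge\gamma$,*

$$
\|M(z-M)^{-1}\|\le\Lambda,\qquad |z|\,\|(z-M)^{-1}\|\le\Lambda .
$$

*Proof.* Eq. (4.1) says that $M^\top M=\Omega$. Hence $M$ is invertible, and every $v\in\mathbb C^k$ satisfies $\|\Gamma^\top v\|\le\bar\rho\|Mv\|$ and $\|Wv\|\le(1+\bar\rho)\|Mv\|$. Put $f=(z-M)v$. Since $Wv=Mv-\Gamma^\top v$,

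$$
(Wv)^*f=z\,v^*Wv-\|Mv\|^2+(\Gamma^\top v)^*Mv .
$$

The first term on the right lies on the ray through $z$. Its distance from $\|Mv\|^2$ is therefore at least $\|Mv\|^2\sin\gamma$. It follows that

$$
(\sin\gamma-\bar\rho)\|Mv\|\le(1+\bar\rho)\|f\| .
$$

Thus $z-M$ is invertible and the first bound holds. The second follows from $zv=f+Mv$. Taking $\gamma=\pi/2$ shows that $M$ is stable. ■

**Proof of Theorem 1.** For $x\in\mathcal X_r$ with $x(0)=\ell$, put

$$
Q(x)=\|x'+\Gamma^\top x\|_2^2+\|D^{1/2}x\|_2^2 .
$$

*I. Lower bound.* Let $g$ be admissible. Differentiating AF.1 gives $\mathbb E[g_0S^\top]=AJ$ and $J^\top\mathbf e_1=\ell$. So $g_0=AJS+g_\perp$, where $g_\perp$ is a function of $y$ uncorrelated with $S$. The three terms in

$$
\zeta=(AJ-J\Gamma)S+(g_\perp-JR)-J(B\eta-P)
$$

are mutually uncorrelated. With $x(\tau)=J^\top e^{-\tau A^\top}\mathbf e_1$, Eq. (3.1) yields

$$
V_{11}\ge Q(x),\quad\text{with equality if } g_0=AJS+JR. \tag{A.1}
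$$

By (4.1), $\|x'+Mx\|^2=\|x'+\Gamma^\top x\|^2+x^\top Dx+(x^\top Wx)'$. Integrating gives

$$
Q(x)=\ell^\top W\ell+\|x'+Mx\|_2^2. \tag{A.2}
$$

Hence $v_r\ge\ell^\top W\ell+\mathcal E_r$.

*II. Upper bound.* Consider (4.2) with $\xi^\star(\psi)=(\iota(\psi),\mathbb E_\psi f)$. By DG.1, $\mathbb Ef=0$ and $\mathbb E_\psi f$ has Jacobian $J$ at $\psi_0$. With $\zeta=Af-JB\eta$ and $s_0=s(y,\iota(\psi_0))$, the mean-reversion matrix and the innovation of the filter are

$$
\tilde A=\begin{pmatrix}\alpha H&\mathbf e_1^\top A\\0&A\end{pmatrix},\qquad \tilde\zeta=\begin{pmatrix}\alpha s_0+\mathbf e_1^\top\zeta\\ \zeta\end{pmatrix}.
$$

The filter is admissible by DG.1 and DG.3. Let $K(\tau)=\mathbf e_1^\top e^{-\tau A}\zeta$. Since $Af=AJS+JR$, the calculation in Part I gives $\int_0^\infty\mathbb EK^2\,d\tau=Q(x)$.

The first coordinate $Y$ of $e^{-\tau\tilde A}\tilde\zeta$ solves $Y'=-\alpha HY+K'$ with $Y(0)=\alpha s_0+K(0)$. Therefore

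$$
Y(\tau)-K(\tau)=\alpha e^{-\alpha H\tau}s_0-\alpha H\int_0^\tau e^{-\alpha H(\tau-t)}K(t)\,dt .
$$

The function $(\mathbb EK^2)^{1/2}$ is integrable. By Minkowski's inequality, the right side has norm $O(\sqrt\alpha)$ in $L^2(d\tau\times d\mathbb P)$. The variance $\int_0^\infty\mathbb EY^2d\tau$ thus tends to $Q(x)$ as $\alpha\downarrow0$. By (A.2), $v_{r+1}\le\ell^\top W\ell+\mathcal E_r$.

*III. Zero excess.* The values of $e^{-\tau M}\ell$ span $\mathcal K=\operatorname{span}\{\ell,M\ell,\dots\}$. If $\dim\mathcal K\le r$, this function belongs to $\mathcal X_r$ and $\mathcal E_r=0$. In particular $\mathcal E_k=0$, so $v_\infty=\ell^\top W\ell$.

Conversely, suppose that $x_n\in\mathcal X_r$, $x_n(0)=\ell$ and $\|x_n'+Mx_n\|_2\to0$. Variation of constants gives $x_n(\tau)\to e^{-\tau M}\ell$ pointwise. Any $r+1$ values of $x_n$ are linearly dependent, and this property passes to the limit. Hence $\dim\mathcal K\le r$. ■

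Minimizing $Q(e^{-a\tau}\ell)$ over $a>0$ also gives

$$
v_1\ge v_\infty+\mathcal E_1=\|\ell\|\,\|M\ell\|-\ell^\top\Gamma\ell\ge(1-\rho)\|\ell\|\,\|M\ell\|. \tag{A.3}
$$

## B Blaschke products

If the $a_j$ are the eigenvalues of a stable real matrix, they are closed under conjugation. The function (4.3) then has $|b|<1$ in the open right half-plane and $|b|=1$ on the imaginary axis.

**Lemma B.1.** *Let $a_1,\dots,a_n>0$ be distinct. Write $b(z)=1+\sum_j\beta_j/(z+a_j)$ and $c_j(\lambda)=-2\beta_j\lambda b(\lambda)/(\lambda^2-a_j^2)$. For $v\in\mathbb R^k$, let $x(\tau)=\sum_je^{-a_j\tau}c_j(M)v$ and $w=2Mb(M)v$. Then*

$$
x(0)=(I-b(M)^2)v,\qquad \|x'+Mx\|_2^2=\|e^{-\tau M}w\|_2^2-\|e^{-\tau M}b(M)w\|_2^2 .
$$

*Proof.* As $b(a_j)=0$, the function $c_j$ has no pole in the right half-plane. Using $b(\lambda)b(-\lambda)=1$,

$$
\sum_jc_j(\lambda)=-b(\lambda)\sum_j\Big(\frac{\beta_j}{\lambda-a_j}+\frac{\beta_j}{\lambda+a_j}\Big)=b(\lambda)\big(b(-\lambda)-b(\lambda)\big)=1-b(\lambda)^2 .
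$$

This gives $x(0)$. The partial fractions also give

$$
\sum_j\frac{(\lambda-a_j)c_j(\lambda)}{z+a_j}=2\lambda b(\lambda)\,\frac{b(z)-b(\lambda)}{z-\lambda}.
$$

For $u=x'+Mx$ and imaginary $z$ we conclude that

$$
b(z)(z-M)^{-1}w=\hat u(z)+(z-M)^{-1}b(M)w .
$$

Now $(z-M)^{-1}$ is the Fourier transform of $-e^{\tau M}1_{\{\tau<0\}}$, while $u$ is supported on $\tau\geq0$. The two terms on the right are therefore orthogonal. Since $|b(z)|=1$, Plancherel's theorem finishes the proof. ■

**Lemma B.2.** *Let $M$ be normal with eigenvalues $\lambda_i$, and let $\ell_i$ be the coordinates of $\ell$ in an orthonormal eigenbasis. Let $x\in\mathcal X_r$ have $x(0)=\ell$, and form $b$ from the eigenvalues of its matrix $A$. Then*

$$
\|x'+Mx\|_2^2\ge\sum_i2\operatorname{Re}\lambda_i\,|\ell_i|^2\frac{|b(\lambda_i)|^2}{1-|b(\lambda_i)|^2}.
$$

*Proof.* Fix an eigen-coordinate $x_i$. Write $\lambda=\lambda_i$, $u=x_i'+\lambda x_i$ and $\chi(z)=\det(z+A)$. Then $\hat u=(z+\lambda)\hat x_i-\ell_i=N/\chi$ for a polynomial $N$ with $\deg N<\deg\chi$ and $N(-\lambda)=-\ell_i\chi(-\lambda)$.

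The function $F(z)=N(-z)/\chi(z)$ belongs to the Hardy space $\mathcal H^2$ of the right half-plane. Its norm is $\|u\|_2$, because $|\chi(z)|=|\chi(-z)|$ on the imaginary axis. Also $|F(\lambda)|=|\ell_i|\,|b(\lambda)|$.

The quotient $F/b=\pm\hat u(-z)$ belongs to the Hardy space of the left half-plane, so $F$ is orthogonal to $b\mathcal H^2$. The kernel $1/(z+\bar\lambda)$ reproduces values at $\lambda$. Hence $F(\lambda)$ is the inner product of $F$ with

$$
\frac{1-\overline{b(\lambda)}\,b(z)}{z+\bar\lambda},
$$

whose squared norm is $(1-|b(\lambda)|^2)/(2\operatorname{Re}\lambda)$. Apply the Cauchy-Schwarz inequality and sum over $i$. ■

**Proof of Theorem 3.** Here $M$ is symmetric and stable with $M^2=\Omega$, so $M=\Omega^{1/2}$. For distinct positive $a_j$, Lemma B.1 with $v=(I-b(M)^2)^{-1}\ell$ attains the stated sum. Coinciding rates follow by continuity.

For the reverse inequality use Lemma B.2. For $\lambda>0$ and $\operatorname{Re}a>0$,

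$$
\Big|\frac{\lambda-a}{\lambda+a}\Big|^2=\frac{\lambda^2+|a|^2-2\lambda\operatorname{Re}a}{\lambda^2+|a|^2+2\lambda\operatorname{Re}a}\ge\Big(\frac{\lambda-|a|}{\lambda+|a|}\Big)^2 .
$$

Replacing each $a_j$ by $|a_j|$, and adding factors until there are $r$, can therefore only lower the bound of that lemma. ■

**Lemma B.3.** *Put $c(\gamma)=\pi(\pi-2|\gamma|)$.*

*(i) If $b$ is formed from a stable real matrix of order at most $r$, and $0\le\gamma<\pi/2$, then*

$$
\int_{\mathbb R}-\log|b(e^{u+i\gamma})|^2\,du\le r\,c(\gamma).
$$

*(ii) Let $0<\gamma<\pi/2$, $n\ge1$ and $L=\sqrt{n\,c(\gamma)}$. There are distinct $a_1,\dots,a_n\in[e^{-L},e^L]$ such that*

$$
e^{-|u|}\,|b(e^{u+i\gamma})|^2\le C_\gamma e^{-L},\qquad u\in\mathbb R,
$$

*where $C_\gamma$ is bounded on compact subsets of $(0,\pi/2)$.*

*Proof.* Define

$$
G_\gamma(u)=\log\frac{\cosh u+\cos\gamma}{\cosh u-\cos\gamma}.
$$

If $a_j=e^{u_j+i\gamma_j}$, then $-\log|b(e^{u+i\gamma})|^2=\sum_jG_{\gamma-\gamma_j}(u-u_j)$. For $0<\gamma<\pi$,

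$$
\frac{d}{d\gamma}\int_{\mathbb R} G_\gamma=-\int_{\mathbb R}\frac{2\sin\gamma\cosh u}{\sinh^2u+\sin^2\gamma}\,du=-2\pi .
$$

Since $G_{\pi/2}=0$, we get $\int G_\gamma=c(\gamma)$ for $|\gamma|<\pi$. The case $\gamma=0$ follows by monotone convergence. Part (i) now follows from the concavity of $c$ and from $\sum_j\gamma_j=0$.

For (ii), the density $\nu(u)=(L-|u|)_+/c(\gamma)$ has mass $n$. Choose $u_j$ with $\int_{-\infty}^{u_j}\nu=j-\frac12$, and put $a_j=e^{u_j}$. The counting function of the $u_j$ differs from the distribution function of $\nu$ by at most $\frac12$. The positive function $G_\gamma$ has total variation $2G_\gamma(0)$. Integration by parts therefore gives

$$
\sum_jG_\gamma(u-u_j)\ge(G_\gamma*\nu)(u)-G_\gamma(0)\ge L-|u|-\frac1{c(\gamma)}\int_{\mathbb R}|t|\,G_\gamma(t)\,dt-G_\gamma(0).
$$

The last step uses $c(\gamma)\nu(u-t)\ge L-|u|-|t|$. ■

## C Upper bounds in Theorem 2

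By Theorem 1 and (A.3),

$$
\frac{v_r-v_\infty}{v_1}\le\frac{\mathcal E_{r-1}}{(1-\bar\rho)\|\ell\|\,\|M\ell\|}.
$$

Multiplying $\ell$ by a constant does not change $\mathcal E_r/(\|\ell\|\|M\ell\|)$. Nor does multiplying $M$ by a positive constant, as one sees by rescaling time, and the bounds of Lemma A.1 are unaffected. We may thus assume $\|\ell\|=\|M\ell\|=1$.

It suffices to prove the stated bounds for $\mathcal E_r$ and large $r$. Replacing $r$ by $r-1$ changes only the constant, and $\Delta_r\le1$ covers small $r$.

### I. The case $\bar\rho>0$

Put $n=r-2$ and $\gamma=\arcsin\bar\rho+n^{-1/2}$. For large $r$, the angle $\gamma$ stays in a compact subset of $(0,\pi/2)$. Take $\Lambda$ from Lemma A.1, take $b$ and $L$ from Lemma B.3(ii), and let $\epsilon=e^{-L}$. Since $L^2=2\pi n(\arccos\bar\rho-n^{-1/2})$,

$$
\Lambda\le C\sqrt r,\qquad L\le C\sqrt r,\qquad \epsilon\le Ce^{-\sqrt{2\pi r\arccos\bar\rho}}. \tag{C.1}
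$$

Let $F$ be holomorphic near the closed sector $|\arg z|\le\gamma$, real on the positive axis, and vanishing at infinity in the sector. Cauchy's formula on the boundary of the sector and Lemma A.1 give

$$
\|F(M)\|\le\frac\Lambda\pi\int_0^\infty|F(te^{i\gamma})|\,\frac{dt}t. \tag{C.2}
$$

Below, $z=te^{i\gamma}$ and $m(t)=\min(t,1/t)$. We use $|1+z|\ge\max(1,t)$ and $\|(I+M)\ell\|\le2$. Lemma B.3(ii) gives $m|b|^2\le\min(C\epsilon,m)$. Splitting the integrals at $|\log t|=L$, we obtain

$$
\int_0^\infty m^{1/2}|b(z)|\,\frac{dt}t\le CL\sqrt\epsilon,\qquad \int_0^\infty m\,|b(z)|^2\,\frac{dt}t\le CL\epsilon. \tag{C.3}
$$

*The main term.* Let $x_0$ be the function of Lemma B.1 with $v=\ell$. Then

$$
\|x_0'+Mx_0\|_2\le2\|F_\tau(M)(I+M)\ell\|_2,\qquad F_\tau(z)=\frac{ze^{-\tau z}b(z)}{1+z}.
$$

The $L^2(d\tau)$ norm of $F_\tau(z)$ is at most $(2\cos\gamma)^{-1/2}m^{1/2}|b(z)|$. By (C.2), Minkowski's inequality and (C.3),

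$$
\|x_0'+Mx_0\|_2\le C\Lambda L\sqrt\epsilon. \tag{C.4}
$$

*The remainder.* We have $x_0(0)=\ell-b(M)^2\ell$. The missing vector need not be small, but it splits into a very slow and a very fast part:

$$
b(M)^2\ell=\ell_-+\ell_+,\qquad \ell_-=b(M)^2(I+M)^{-1}\ell,\qquad \ell_+=M\ell_- .
$$

Here $\ell_+=F(M)(I+M)\ell$ with $F=zb^2/(1+z)^2$, and $|F|\le m|b|^2$. Thus

$$
\|M\ell_-\|=\|\ell_+\|\le C\Lambda L\epsilon. \tag{C.5}
$$

Each factor of $b$ has modulus at most one, so $|1-b^2|\le2$ and

$$
|1-b(z)^2|\le\sum_j\frac{4ta_j}{|z+a_j|^2}\le4ne^Lm(t).
$$

Applying (C.2) to $1-b^2$ gives $\|b(M)^2\|\le C\Lambda(L+\log n)\le C\Lambda L$. By Lemma A.1 with the angle $\pi/2$ and $z=-1$, both $(I+M)^{-1}$ and $M(I+M)^{-1}$ have norm at most $2/(1-\bar\rho)$. Since $M\ell_+=b(M)^2M(I+M)^{-1}M\ell$,

$$
\|\ell_-\|+\|M\ell_+\|\le C\Lambda L. \tag{C.6}
$$

*Conclusion.* The function $x=x_0+e^{-\epsilon\tau}\ell_-+e^{-\tau/\epsilon}\ell_+$ belongs to $\mathcal X_r$ and has $x(0)=\ell$. By (C.4)–(C.6),

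$$
\|x'+Mx\|_2\le C\Lambda L\sqrt\epsilon+\frac{\|(M-\epsilon)\ell_-\|}{\sqrt{2\epsilon}}+\sqrt{\frac\epsilon2}\,\|(M-\epsilon^{-1})\ell_+\|\le C\Lambda L\sqrt\epsilon .
$$

Squaring and using (C.1) proves the upper bound in (a) for $\bar\rho>0$.

### II. The case $\bar\rho=0$

We use Ganelius' lemma in the form of Tanaka et al. (2016, Theorem 2.6), with exponent $1/2$. It gives an absolute constant $C_0$ and, for each large $N$, points $a_1,\dots,a_N\in(0,1]$ such that

$$
\max_{0\le t\le1}\ t^{1/2}\prod_{j=1}^N\Big|\frac{t-a_j}{t+a_j}\Big|\le C_0e^{-\pi\sqrt{N/2}} .
$$

Take $N=\lfloor r/2\rfloor-1$ and $\epsilon=C_0^2e^{-\pi\sqrt{2N}}$. Let $b$ have the zeros $a_j$, $1/a_j$, $\epsilon$ and $1/\epsilon$. Its degree is at most $r$, and $|b(1/t)|=|b(t)|$.

For $t\le2\epsilon$, the zero at $\epsilon$ alone gives $b^2/(1-b^2)\le(t-\epsilon)^2/(4t\epsilon)\le\epsilon/(4t)$. For $2\epsilon<t\le1$ we have $b^2\le\epsilon/t<1/2$, so $b^2/(1-b^2)\le2\epsilon/t$. By symmetry,

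$$
\frac{2t\,b(t)^2}{1-b(t)^2}\le4\epsilon(1+t^2),\qquad t>0 .
$$

Theorem 3 now gives $\mathcal E_r\le4\epsilon(\|\ell\|^2+\|M\ell\|^2)\le Ce^{-\pi\sqrt r}$. This proves the upper bound in (b), and in (a) for $\bar\rho=0$. ■

## D Lower bounds in Theorem 2

### I. Parts (a) and (b)

Let $\gamma=\arcsin\bar\rho$ and $L=\sqrt{r\,c(\gamma)}=\sqrt{2\pi r\arccos\bar\rho}$. Divide $[-L,L]$ into $N$ equal intervals with midpoints $u_j$, and put $t_j=e^{u_j}$. In (5.1) take $k=2N$, with $\Gamma$ and $D$ block diagonal:

$$
\Gamma_j=t_j\sin\gamma\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad D_j=t_j^2\cos^2\gamma\;I_2 .
$$

Let the $j$th block of $\ell$ have squared norm $2/(N(1+t_j^2))$.

Then $\rho=\bar\rho$, and (4.1) is solved by the blocks $W_j=t_j\cos\gamma\,I_2$. The matrix $M$ is normal with eigenvalues $t_je^{\pm i\gamma}$. By Section 5.2 and (A.3),

$$
v_1=\|\ell\|\,\|M\ell\|\le\tfrac12\big(\|\ell\|^2+\|M\ell\|^2\big)=1 .
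$$

Lemma B.2 and $2t_j/(1+t_j^2)\ge e^{-|u_j|}$ give

$$
\mathcal E_r\ge2\cos\gamma\ \inf_b\frac1N\sum_{j=1}^Ne^{-|u_j|}\,|b(e^{u_j+i\gamma})|^2,
$$

where $b$ ranges over the products formed from stable real matrices of order at most $r$.

Cauchy's estimate gives $|b'(z)|\le1/\operatorname{Re}z$. The summand is therefore Lipschitz in $u$, uniformly in $b$, and the Riemann sums converge uniformly in $b$ as $N\to\infty$. Jensen's inequality, $|b|\le1$ and Lemma B.3(i) bound their limit:

$$
\frac1{2L}\int_{-L}^Le^{-|u|}\,|b(e^{u+i\gamma})|^2du\ge\exp\Big(-\frac L2-\frac{r\,c(\gamma)}{2L}\Big)=e^{-L}.
$$

By Theorem 1, $\Delta_r(\bar\rho)\ge2e^{-L}\cos\gamma$, as claimed.

### II. Part (c)

Let $Z$ be the shift with $Z\mathbf e_i=\mathbf e_{i+1}$ for $i<k$ and $Z\mathbf e_k=0$. In (5.1) take

$$
\Gamma^\top=I-2Z,\qquad D=\delta I,\qquad \ell=k^{-1/2}(1,\dots,1)^\top .
$$

Then $\rho<1$ for every $\delta>0$, and $\Gamma^\top$ is stable. By (A.2) and Section 5.2,

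$$
v_\infty\le Q(e^{-\tau\Gamma^\top}\ell)=\delta\,\|e^{-\tau\Gamma^\top}\ell\|_2^2,\qquad v_1\le Q(e^{-\tau}\ell)\le2+\delta/2. \tag{D.1}
$$

Take any $x\in\mathcal X_r$ with $x(0)=\ell$. Put $u=x'+\Gamma^\top x$ and $U=\|u\|_2$, so that $Q(x)\ge U^2$. For real $z>0$,

$$
(z+1-2Z)\,\hat x(z)=\ell+\hat u(z),\qquad \|\hat u(z)\|\le U/\sqrt{2z}. \tag{D.2}
$$

As $\|Z\|\le1$, this gives $\|\hat x(z)\|\le1+U$ for $z\ge2$.

The order of $x$ lets us extrapolate this bound to $z=1$. With $\chi(z)=\det(z+A)$, the function $\chi\hat x$ is a vector polynomial of degree less than $r$. Its $r$th difference on the nodes $1,\dots,r+1$ vanishes. For $\operatorname{Re}a>0$ and $z\ge1$ we have $|z+a|\le z|1+a|$, so $|\chi(z)/\chi(1)|\le z^r$. Consequently

$$
\|\hat x(1)\|\le\sum_{j=1}^r\binom rj(j+1)^r\,\|\hat x(j+1)\|\le(2r+2)^r(1+U).
$$

Now set $z=1$ in (D.2) and multiply by $\ell^\top$. Since $\ell^\top(I-Z)=k^{-1/2}\mathbf e_k^\top$,

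$$
1\le\frac U{\sqrt2}+\epsilon_k(1+U),\qquad \epsilon_k=2k^{-1/2}(2r+2)^r .
$$

For $k$ so large that $\epsilon_k<1$, Eq. (A.1) therefore gives

$$
v_r\ge\Big(\frac{1-\epsilon_k}{2^{-1/2}+\epsilon_k}\Big)^2 .
$$

This bound is free of $\delta$ and tends to $2$ as $k\to\infty$. Letting first $\delta\downarrow0$ and then $k\to\infty$, we conclude from (D.1) that $(v_r-v_\infty)/v_1$ comes arbitrarily close to one. Since $\Delta_r$ is non-decreasing and at most one, (c) follows. ■
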